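# A trapping approach for finding exact local solutions of a linear bilevel program with few leader variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with an optimistic linear bilevel program (LBP) with integer data, $n_1$ leader variables and no coupling constraints. A necessary and sufficient local optimality condition is proved, and an algorithm is given that returns an exact local solution or detects infeasibility or unboundedness. No nondegeneracy is assumed. For fixed $n_1$, both take $\chi^{n_1-1}$ times polynomial time. Here $\chi$ is the ratio between a given Lipschitz constant of the leader's value function and a given lower bound on its positive ascent rates; such bounds can always be computed from the data. Consequently, a local solution is found in polynomial time when $n_1$ is fixed, the constraint matrix is totally unimodular and the leader's costs on the follower's variables are polynomially bounded. Global optimization is NP-hard in this class. Under the Strong Exponential Time Hypothesis, the exponent $n_1-1$ is shown to be optimal for every $n_1\ge2$.

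**Keywords:** Bilevel linear programming, local optimization, degeneracy, computational complexity.

## 1 Introduction

The subject of this work is the problem

$$
\begin{array}{lll}
\text{(LBP)} & \max_{x,y} & c_1^Tx+c_2^Ty\\
& \text{s.t.} & x\ge0,\quad y\in\arg\max\{d^Ty' : A_1x+A_2y'\le a,\ y'\ge0\},
\end{array}
$$

where $x\in\mathbb R^{n_1}$ with $n_1\ge1$, $y\in\mathbb R^{n_2}$, $a$ has $m$ entries, and all data are integer.

Solving LBP globally is strongly NP-hard [12]. It is polynomial if the follower has a fixed number of variables or constraints; see [7, 15], and [3] for the parameterized picture. Local questions are also difficult. Recognizing a local solution is NP-hard [19], and so is finding one [16]. When the follower's size is unrestricted, the closest positive result is due to Sugishita and Carvalho [18], who find a local solution in polynomial time for $n_1=1$.

Campêlo and Scheimberg [4] read local optimality from the simplex tableaux at an equilibrium point. Their sufficient condition, the emptiness of an index set $N^{+0}$, requires a sign assumption $[\mathcal D]$. Their necessary condition leaves a totally degenerate case undecided [4, Theorems 11 and 13]. The two conditions characterize local optimality at nondegenerate vertices. At other vertices their algorithm may stop with a failure, and no polynomial bound is given for its number of iterations.

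Here we remove these assumptions and bound the computational effort. Let $L$ be a Lipschitz constant of the leader's value function. Let $\mu\le L$ be a positive lower bound on its ascent rate at all points that are not local maximizers, and put $\chi=L/\mu$. Such numbers can be derived from any bound on the subdeterminants of the constraint matrix. Given them, and writing $\ell$ for the input length, we obtain the following.

- Local optimality of any feasible point is decided by at most $2+6n_1\lceil2n_1\chi\rceil^{n_1-1}$ linear programs (Theorem 7).
- An exact local solution is found, or LBP is shown to be infeasible or unbounded, in time $\chi^{n_1-1}\ell^{O(n_1)}$ (Theorem 11).
- For each fixed $n_1\ge2$, the exponent of $\chi$ cannot be lowered in either task unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem 15).

For $n_1=1$ the factor in $\chi$ disappears, and we recover the result of [18]. For any fixed $n_1$, we get polynomial time whenever the subdeterminants and the entries of $c_2$ are polynomially bounded, with $a$, $d$ and $c_1$ arbitrary. This covers followers who solve minimum cost flow problems of any size. We know of no earlier polynomial bound for this class with $n_1\ge2$. Our bounds are exponential in $n_1$, so the test of [4] remains preferable at nondegenerate vertices.

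The search in our algorithm is the parallel trap of Bubeck and Mikulincer [2], in the form given by Hollender and Zampetakis [13]. They use it to find approximate stationary points of smooth functions. Our function is not smooth, and points arbitrarily close to a local maximizer may have a large ascent rate. We therefore keep a margin on the boundary of every trap, and use these margins to round the last iterate to an exact local solution.

Section 2 relates local optimality to the circuits of the constraint matrix. Section 3 contains the optimality condition and an example. Section 4 presents the algorithm, its polynomial cases and the lower bound. Section 5 closes with some limitations.

## 2 Basic results

### 2.1 Preliminaries

We write $r=n_1$, $\alpha^+=\max\{\alpha,0\}$, and $\|\cdot\|$ for the $\ell_1$-norm. As in [4], let $n=n_1+n_2+m$, $A=[A_1\ A_2\ I_m]$, $c=(c_1,c_2,0)$ and

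$$Z=\{z=(x,y,w)\ge0: Az=a\},\qquad S=\{s=(0,v,u)\ge0: A_2^Tu-v=d\},$$

$$S(z)=\{s\in S: s^Tz=0\},\qquad Z(s)=\{z\in Z: s^Tz=0\}.$$

By linear programming duality, $z\in Z$ is feasible for LBP exactly when $S(z)\ne\emptyset$. The word *feasible* will have this meaning. Thus the feasible set is the union of the faces $Z(s)$, $s\in S$. A *local solution* is a local maximizer of $c^Tz$ over this set. An equilibrium point in the sense of [4] amounts to a pair $(\bar z,\bar s)$ such that $\bar z$ maximizes $c^Tz$ over $Z(\bar s)$.

For $g\in\mathbb R^n$, let $g_x$ and $g_y$ be its leader and follower parts. On the polyhedron $X=\{z_x:z\in Z\}$, define the leader's value function

$$\varphi(x)=\sup\{c^Tz: z\text{ feasible},\ z_x=x\}.$$

A point attaining this supremum is a *best response* at $x$.

If $Z$ or $S$ is empty, LBP is infeasible. Otherwise, the feasible points with leader part $x\in X$ form a nonempty polyhedron whose recession cone does not depend on $x$. Hence $\varphi$ is either identically $+\infty$ or finite everywhere. Until the end of Section 3 we assume that $Z$ and $S$ are nonempty and that $\varphi$ is finite. Two linear programs then give $\varphi(x)$ and a best response.

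A *circuit* is a nonzero vector of $\ker A$ with minimal support and coprime integer entries. Let $\kappa$ be the largest absolute value of an entry of a circuit. By Cramer's rule, $\kappa$ is at most the largest absolute subdeterminant of $A$.

Every $e\in\ker A$ has a *conformal decomposition* [17]. This is a representation $e=\sum_k\alpha_kg^k$ with $\alpha_k>0$ and circuits $g^k$ such that $g^k_ie_i>0$ whenever $g_i^k\ne0$. For every index set $I$ it follows that

$$\|e_I\|=\sum_k\alpha_k\|g^k_I\|. \tag{1}$$

Also, if $z$ and $z+e$ lie in $Z$, then so does $z$ plus any partial sum of the decomposition.

### 2.2 Circuits and ascent rates

The first lemma applies the standard proximity argument of [6] to the two objectives.

**Lemma 1** *Let $\bar z$ be a best response at $\bar x$, and let $p\in X$. There is a best response $z$ at $p$ with $\|z-\bar z\|_\infty\le\kappa\|p-\bar x\|$.*

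*Proof:* Take a best response $z'$ at $p$ and decompose $z'-\bar z$ conformally. Consider a term $\alpha g$ with $g_x=0$. The points $\bar z+\alpha g$ and $z'-\alpha g$ lie in $Z$ and have leader parts $\bar x$ and $p$. Optimality for the follower at $\bar z$ and $z'$ gives $d^Tg_y=0$, so both points are feasible. Since $\bar z$ and $z'$ are best responses, $c^Tg=0$ as well.

Deleting all such terms therefore yields a best response $z$ at $p$. Each remaining circuit satisfies $\|g\|_\infty\le\kappa\le\kappa\|g_x\|$, and (1) gives the bound. ■

**Definition 2** *A circuit $g$ is* **admissible** *at a feasible point $\bar z$ if $g_i\ge0$ whenever $\bar z_i=0$, and $g$ vanishes on the support of some $s\in S(\bar z)$. The* **ascent rate** *at $x\in X$ is*

$$\rho(x)=\limsup_{p\to x,\ p\in X\setminus\{x\}}\frac{(\varphi(p)-\varphi(x))^+}{\|p-x\|},$$

*with $\rho(x)=0$ if $X=\{x\}$.*

If $g$ is admissible and $\theta\ge0$, then $\bar z+\theta g$ is feasible as long as $\theta\|g\|_\infty$ exceeds no positive entry of $\bar z$. Indeed, this point lies in $Z(s)$.

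**Lemma 3** *Let $\bar z$ be feasible and $\bar x=\bar z_x$.* **(1)** *The point $\bar z$ is a local solution if and only if no admissible circuit has $c^Tg>0$.* **(2)** *It is a best response if and only if no admissible circuit has $g_x=0$ and $c^Tg>0$.* **(3)** *If it is a best response, then*

$$\rho(\bar x)=\max\big(\{0\}\cup\{c^Tg/\|g_x\|: g\text{ admissible},\ g_x\ne0\}\big).$$

*Proof:* Short steps along admissible circuits prove the "only if" parts of (1) and (2), and the inequality $\ge$ in (3).

For the converses, let $z$ be a feasible point whose support contains that of $\bar z$. Any $s\in S(z)$ then belongs to $S(\bar z)$. The vector $z-\bar z$ vanishes on the support of $s$ and is nonnegative where $\bar z$ is zero. So all circuits in a conformal decomposition of $z-\bar z$ are admissible.

(1) The observation applies to every feasible $z$ near $\bar z$.

(2) If a better feasible point has leader part $\bar x$, apply the observation to its midpoint with $\bar z$. All circuits obtained have $g_x=0$, and one of them has $c^Tg>0$.

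(3) For $p\in X$ near $\bar x$, apply the observation to the best response given by Lemma 1. By part (2), the terms with $g_x=0$ have $c^Tg\le0$. Equation (1) now bounds $\varphi(p)-\varphi(\bar x)$ by $\|p-\bar x\|$ times the stated maximum. ■

**Definition 4** *A pair of rationals $L\ge\mu>0$ is* **valid** *if*

$[\mathcal L]$ *$|\varphi(p)-\varphi(x)|\le L\|p-x\|$ for all $p,x\in X$, and*

$[\mathcal G]$ *every $x\in X$ has $\rho(x)=0$ or $\rho(x)\ge\mu$.*

*We set $\chi=L/\mu$. If LBP is infeasible or $\varphi\equiv+\infty$, both conditions are regarded as satisfied.*

Valid pairs always exist, so the definition places no restriction on LBP.

**Corollary 5** **(1)** *A feasible point $\bar z$ is a local solution if and only if it is a best response and $\rho(\bar z_x)=0$.* **(2)** *For every integer $\Delta\ge\kappa$, the pair $L=\Delta\max\{1,\|c\|\}$, $\mu=1/(r\Delta)$ is valid.*

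*Proof:* Part (1) combines the three parts of Lemma 3. In part (2), $[\mathcal L]$ follows from Lemma 1. A positive quotient in Lemma 3(3) has numerator at least $1$ and denominator at most $r\Delta$, which gives $[\mathcal G]$. ■

**Remark 6** *At a nondegenerate vertex, an admissible circuit is a nonnegative combination of the edge directions in the tableau. Those that occur are, up to scaling, admissible circuits with the same $s$. Lemma 3(1) then becomes the condition $N^{+0}=\emptyset$ of [4, Corollary 19].*

From here on, rationals $L\ge\mu>0$ are part of the input, whose binary length is $\ell$. We fix a power of two $\Lambda=2^\lambda$ that is at least

$$\max\{512,\ n+1,\ \|c\|,\ L,\ 1/\mu\}$$

and at least every absolute subdeterminant of $[A\ a]$. Hadamard's inequality provides such a $\Lambda$ with $\lambda$ polynomial in $\ell$. Then $\kappa\le\Lambda$. The entries of a vertex of $Z$ have a common denominator at most $\Lambda$, and the positive ones lie in $[1/\Lambda,\Lambda]$. In particular, $|c^Tz|\le\Lambda^2$ at every vertex.

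## 3 Local optimality conditions

Let $F\subset\mathbb R^r$ be an axis-parallel box in which one coordinate is fixed and all sides have length at most $h>0$. Divide each of the other $r-1$ sides into $\nu$ equal parts. From each resulting closed cell that meets $X$, pick one point of $X$, namely the leader part of a basic solution of the corresponding linear system. We call the set of these points a *$\nu$-sample* of $F$.

For every $p\in X\cap F$ there is a sample point $q\in F$ with

$$\|p-q\|<rh/\nu. \tag{2}$$

Computing the sample and the values of $\varphi$ on it takes at most $3\nu^{r-1}$ linear programs.

**Theorem 7** *Let $(L,\mu)$ be valid, let $\bar z$ be feasible, and put $\bar x=\bar z_x$. Let $\tau$ be the smallest positive entry of $\bar z$, with $\tau=1$ if $\bar z=0$, and let $\theta=\tau/(2r\Lambda)$. Let $\Sigma$ be the union of $\lceil2r\chi\rceil$-samples of the $2r$ facets of the cube $\{p:\|p-\bar x\|_\infty\le\theta\}$. Then $\bar z$ is a local solution if and only if*

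$$\varphi(q)\le c^T\bar z\qquad\text{for all }q\in\Sigma\cup\{\bar x\}. \tag{3}$$

*This condition is checked by at most $2+6r\lceil2r\chi\rceil^{r-1}$ linear programs.*

*Proof:* Let $\bar z$ be a local solution. By Corollary 5 it is a best response, so (3) holds at $\bar x$. For $q\in\Sigma$, Lemma 1 gives a best response $z$ at $q$ with $\|z-\bar z\|_\infty\le\Lambda r\theta<\tau$. The support of $z$ thus contains that of $\bar z$. For any $s\in S(z)$, the segment from $\bar z$ to $z$ lies in $Z(s)$. Local optimality yields $\varphi(q)=c^Tz\le c^T\bar z$.

Now let $\bar z$ not be a local solution. If it is not a best response, (3) fails at $\bar x$. Otherwise $\rho(\bar x)\ge\mu$, and Lemma 3(3) gives an admissible circuit with $g_x\ne0$ and $c^Tg\ge\mu\|g_x\|$.

Put $\alpha=\theta/\|g_x\|_\infty$. Since $\alpha\|g\|_\infty\le\theta\Lambda\le\tau$, the point $\bar z+\alpha g$ is feasible. Its leader part $p$ lies on a facet of the cube and satisfies $\varphi(p)\ge c^T\bar z+\mu\theta$. By (2), some $q\in\Sigma$ has $\|p-q\|<\theta/\chi$. Hence $\varphi(q)>\varphi(p)-\mu\theta\ge c^T\bar z$. ■

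**Remark 8** *Suppose that $\bar z$ is a best response and that $q\in\Sigma$ violates (3). By the support argument in the first part of the proof, every optimal dual solution $s$ of the follower at $q$ lies in $S(\bar z)$, and $(\bar z,s)$ is not an equilibrium point. This supplies the improving dual solution sought in [4, Corollary 14], also in the totally degenerate case.*

### 3.1 Numerical example

Let the leader maximize $-x_2+2y$, and let the follower maximize $-y$ subject to

$$x_1-x_2-y\le0,\qquad x_1-2x_2\le0,\qquad x_1+x_2\le3,\qquad y\ge0.$$

Then $\varphi(x)=-x_2+2(x_1-x_2)^+$, and the equation defining $S$ is $v+u_1=1$.

The degenerate vertex $\bar z=(0,0,0,0,0,3)$ forms an equilibrium point with $v=1$, $u=0$. In the slack basis, the only tableau direction that increases $c^Tz$ is $G=(0,0,1,1,0,0)$. Since $s^TG=1$ for all $s\in S$, the set $N^{+0}$ is empty. Yet $\varphi$ increases along the direction $(2,1)$. So assumption $[\mathcal D]$, which fails here, cannot be dropped from the sufficient condition of [4].

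We may take $L=3$. Where $x_1<2x_2$, the direction $(0,-1)$ gives an ascent rate of at least $1$. On the edge $x_1=2x_2$, the rate is at least $1/3$, except at the global maximizer $(2,1)$. Thus $\mu=1/3$ is valid, and Theorem 7 divides each facet into $36$ cells.

One of these cells is $\{\theta\}\times[\theta/2,5\theta/9]$. It lies in $X$, and $\varphi\ge\theta/3$ on it, so the test rejects $\bar z$. The solution $u_1=1$, $u_2=u_3=v=0$ is dual optimal there, and maximizing over the corresponding face leads to $x=(2,1)$.

## 4 A local algorithm

The algorithm keeps a box $Q_t$ and a point $x^t\in Q_t\cap X$. Its parameters are

$$T=30nr\lambda,\qquad \delta=\frac{\mu}{2T},\qquad \nu=\lceil48rT\chi\rceil,\qquad \eta_t=\frac\mu2+t\delta,\qquad h_t=\frac{16\Lambda^2}{\mu}\Big(\frac23\Big)^{\lfloor t/r\rfloor}.$$

As in Ekeland's principle [10], the function $\varphi$ is compared with the cones

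$$U_t(p)=\varphi(x^t)+\eta_t\|p-x^t\|.$$

Step 2 below is the parallel trap of [2, 13].

**Algorithm 1**

0. If $Z$ or $S$ is empty, report that LBP is infeasible and stop. Otherwise take a feasible vertex $z^0$ of $Z$ and set $x^0=z^0_x$. If $\varphi(x^0)=+\infty$, report that LBP is unbounded and stop.

1. Let $Q_0$ be the cube with center $x^0$ and side $h_0$. Compute $\nu$-samples of its facets. If $\varphi>\Lambda^2$ at a sample point, report that LBP is unbounded and stop.

2. For $t=0,\dots,T-1$:

   2.1. Cut $Q_t$ into three equal slabs along coordinate $1+(t\bmod r)$. Compute $\nu$-samples of the two cutting sections.

   2.2. Among $x^t$ and the sample points $q$ with $\varphi(q)\ge U_t(q)$, choose a point $x^{t+1}$ with the largest value of $\varphi$.

   2.3. Discard the outer slab farther from $x^{t+1}$, breaking a tie arbitrarily. Let $Q_{t+1}$ be the union of the other two closed slabs.

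3. Compute a best response $z^*$ at the last iterate. Choose $\tau\in\{\Lambda^{-10k}:k=0,\dots,n\}$ such that no entry of $z^*$ lies in $(\tau\Lambda^{-10},\tau]$. With $I=\{i:z^*_i\le\tau\}$, return
$$\bar z\in\arg\min\{\|z-z^*\|_\infty: z\in Z,\ z_I=0\}.$$

For Step 0, solve the follower's dual at any point of $X$ to get $s$, and take a vertex of $Z(s)$. The number $\tau$ in Step 3 exists because $n$ entries cannot meet $n+1$ disjoint intervals.

The side cut at iteration $t$ is a longest side of $Q_t$ and has length $h_t$. By (2), every point $p\in X$ on a sampled facet or section of $Q_t$ has a sample point $q$ on the same facet or section with

$$L\|p-q\|\le\delta h_t/24. \tag{4}$$

We write $x^*$ for the last iterate. Thus $U_T(p)=\varphi(x^*)+\mu\|p-x^*\|$, and $x^*$ lies in every $Q_t$.

**Lemma 9** *Assume $[\mathcal L]$, and suppose the algorithm reaches Step 3. For $0\le t\le T$ and all $p\in X\cap\partial Q_t$,*

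$$\varphi(p)\le U_T(p)-\delta h_t/12.$$

*Proof:* Step 2.2 ensures that $\varphi(x^{t+1})\ge U_t(x^{t+1})$. By the triangle inequality,

$$U_t(p)\le\varphi(x^{t+1})+\eta_t\|p-x^{t+1}\|=U_{t+1}(p)-\delta\|p-x^{t+1}\|. \tag{5}$$

So $U_t$ is nondecreasing in $t$. It suffices to prove by induction that $\varphi\le U_t-\delta h_t/12$ on $X\cap\partial Q_t$.

Let $p\in X\cap\partial Q_0$. Step 1 and (4) give $\varphi(p)\le\Lambda^2+\delta h_0/24$. As $\delta h_0\le8\Lambda^2$, we get $\varphi(p)+\delta h_0/12\le2\Lambda^2$. On the other hand, $U_0(p)\ge-\Lambda^2+\mu h_0/4=3\Lambda^2$.

Now let $p\in X\cap\partial Q_{t+1}$. If $p\in\partial Q_t$, use the induction hypothesis, (5) and $h_{t+1}\le h_t$. Otherwise $p$ lies on the section bounding the discarded slab. This section is at distance at least $h_t/6$ from $x^{t+1}$. Take a sample point $q$ on it satisfying (4). Then

$$\varphi(q)<\varphi(x^{t+1})+\eta_t\|q-x^{t+1}\|.$$

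Indeed, if this failed, then by (5) the point $q$ would be a candidate in Step 2.2 with a larger value than $x^{t+1}$. Using $\eta_t\le L$, we conclude that

$$\varphi(p)\le\varphi(x^{t+1})+\eta_t\|p-x^{t+1}\|+2L\|p-q\|\le U_{t+1}(p)-\frac{\delta h_t}{6}+\frac{\delta h_t}{12}.$$

Since $h_{t+1}\le h_t$, this completes the induction. ■

The next proof includes the usual circuit form of Hoffman's error bound; see [9].

**Lemma 10** *The point $\bar z$ in Step 3 exists and is feasible. It satisfies $\|\bar z-z^*\|_\infty\le\varepsilon:=\tau\Lambda^{-8}$, and its positive entries are at least $\tau/2$.*

*Proof:* Write $z^*$ as a convex combination of at most $n+1$ vertices of $Z$ plus a nonnegative vector. Some vertex $\hat z$ has weight at least $1/\Lambda$, so $\hat z\le\Lambda z^*$. For $i\in I$ we have $z_i^*\le\tau\Lambda^{-10}$, and hence $\hat z_i\le\Lambda^{-9}$. This forces $\hat z_I=0$.

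Decompose $\hat z-z^*$ conformally, and add to $z^*$ only the terms that do not vanish on $I$. The result is a point of $Z$ that vanishes on $I$. Each circuit used has $\|g\|_\infty\le\Lambda\|g_I\|$. By (1), the point is within $\Lambda\|z_I^*\|\le\varepsilon$ of $z^*$ in the maximum norm. So $\bar z$ exists and obeys the same bound.

Every zero entry of $z^*$ has its index in $I$. Therefore $S(z^*)\subseteq S(\bar z)$, and $\bar z$ is feasible. Finally, $\bar z_i>\tau-\varepsilon\ge\tau/2$ for $i\notin I$. ■

We can now prove the main result.

**Theorem 11** *Algorithm 1 solves $O(T\lceil48rT\chi\rceil^{r-1})$ linear programs of size polynomial in $\ell$, and so runs in time $\chi^{n_1-1}\ell^{O(n_1)}$. Its reports of infeasibility or unboundedness are correct. If it returns a point $\bar z$, then:*

**(1)** *under $[\mathcal L]$, $\bar z$ is a best response and $\rho(\bar z_x)<\mu$;*

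**(2)** *if $(L,\mu)$ is valid, $\bar z$ is a local solution of LBP and $c^T\bar z\ge c^Tz^0$.*

*Proof:* The algorithm computes at most $2r+2T$ samples and solves a bounded number of further linear programs. The corners of all cells have polynomial length, since $T$ and $\log\nu$ are polynomial in $\ell$. The same then holds for the sample points and for $z^*$.

The reports in Step 0 were justified in Section 2.1. If LBP is bounded, the maximum over each nonempty $Z(s)$ is attained at a vertex, so $\varphi\le\Lambda^2$. This justifies the report in Step 1.

(1) Put $\bar x=\bar z_x$ and $\theta=\tau/(2\Lambda)$. Lemma 10 gives

$$\|\bar x-x^*\|\le\Lambda\varepsilon,\qquad c^T\bar z\ge\varphi(x^*)-\Lambda\varepsilon. \tag{6}$$

Suppose the assertion is false. By Lemma 3 and integrality, some circuit $g$ admissible at $\bar z$ has $c^Tg\ge1$ and $c^Tg\ge\mu\|g_x\|$. By Lemma 10, $\bar z+\alpha g$ is feasible for $0\le\alpha\le\theta$. Hence

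$$\varphi(\bar x+\alpha g_x)\ge\varphi(x^*)-\Lambda\varepsilon+\alpha c^Tg\qquad(0\le\alpha\le\theta). \tag{7}$$

If $g_x=0$, then (6), (7) and $[\mathcal L]$ give $\theta\le(1+L)\Lambda\varepsilon\le2\tau\Lambda^{-6}$, which is false. So $\|g_x\|_\infty\ge1$.

We now select a box whose size is comparable to $\theta$. We have $h_0\ge16\Lambda>\theta/2$, while

$$h_T\le16\Lambda^{3-15n}\le\tfrac14\Lambda^{-10n-1}\le\theta/2.$$

Since $h_{t+1}\ge\frac23h_t$, there is an index $t$ with $\theta/3<h_t\le\theta/2$.

The point $\bar x+\theta g_x$ is at distance at least $\theta-\varepsilon>h_t$ from $x^*$ in the maximum norm, so it lies outside $Q_t$. The polygonal path from $x^*$ through $\bar x$ to this point lies in the convex set $X$. It meets $\partial Q_t$ at some point $p$.

If $p$ is on the first segment, then $[\mathcal L]$ and (6) give $\varphi(p)\ge U_T(p)-(L+\mu)\Lambda\varepsilon$. If $p$ is on the second segment, then (6) and (7) give

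$$\varphi(p)\ge\varphi(x^*)-\Lambda\varepsilon+\mu\|p-\bar x\|\ge U_T(p)-(1+\mu)\Lambda\varepsilon.$$

In both cases Lemma 9 yields

$$\delta h_t/12\le2\Lambda^2\varepsilon=2\tau\Lambda^{-6}.$$

However, $30\lambda\le\Lambda$ because $\lambda\ge9$. Thus $T\le\Lambda^3$ and $\delta\ge\Lambda^{-4}/2$. Together with $h_t>\tau/(6\Lambda)$, this gives $\delta h_t/12>\tau\Lambda^{-5}/144$. The two estimates imply $\Lambda<288$, a contradiction.

(2) By part (1) and $[\mathcal G]$, $\rho(\bar x)=0$. So $\bar z$ is a local solution by Corollary 5.

The smallest face of $Z$ containing $\bar z$ consists of feasible points and has $\bar z$ in its relative interior. The objective is therefore constant on it, and $c^T\bar z$ is the value of a vertex. Since $\varphi(x^t)$ is nondecreasing, (6) gives $c^T\bar z\ge c^Tz^0-\Lambda^{-7}$. Distinct vertex values differ by at least $\Lambda^{-2}$, so $c^T\bar z\ge c^Tz^0$. ■

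In particular, Algorithm 1 may be started at a vertex where the algorithm of [4] fails. It then detects unboundedness or returns a local solution that is at least as good.

### 4.1 Polynomially solvable classes

With the pair of Corollary 5, we have $\chi=n_1\Delta^2\max\{1,\|c\|\}$. For $n_1=1$, Theorem 11 is thus a polynomial bound for all instances.

For larger $n_1$, the dependence on $c$ can be weakened by a theorem of Frank and Tardos [11]. Given $f\in\mathbb Q^j$ and a positive integer $K$, their algorithm finds in polynomial time a vector $\tilde f\in\mathbb Z^j$ with $\|\tilde f\|_\infty\le2^{4j^3}K^{j(j+2)}$, such that $\tilde f^Tb$ and $f^Tb$ have the same sign for every integer vector $b$ with $\|b\|\le K-1$.

**Corollary 12** *Fix $n_1$ and $k$. Suppose we are given an integer $\Delta\ge\kappa$ and a representation $c_2=C\omega$ with $C\in\mathbb Z^{n_2\times k}$ and $\omega\in\mathbb Z^k$. Then a local solution is found, or infeasibility or unboundedness is established, in time polynomial in the input length, $\Delta$ and $\max_{i,j}|C_{ij}|$.*

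*In particular, the time is polynomial if $A_2$ is totally unimodular, the entries of $A_1$ are polynomially bounded, and the entries of $c_2$ are polynomially bounded or take at most $k$ distinct values.*

*Proof:* For a circuit $g$ we have $c^Tg=f^Tb$, where $f=(c_1,\omega)$ and $b=(g_x,C^Tg_y)$. Moreover,

$$\|b\|\le K-1\quad\text{for}\quad K=1+\Delta\Big(r+\sum_{i,j}|C_{ij}|\Big).$$

Compute $\tilde f=(\tilde c_1,\tilde\omega)$ as above, and put $\tilde c=(\tilde c_1,C\tilde\omega,0)$. Then $c$ and $\tilde c$ have the same sign on every circuit. By Lemma 3(1), they give the same local solutions. They also agree on unboundedness, since the extreme rays of each $Z(s)$ are spanned by circuits. As $r+k$ is fixed, $\|\tilde c\|$ is polynomial in the stated quantities. Apply Corollary 5 and Theorem 11 to $\tilde c$.

For the last assertion, expand a subdeterminant of $A$ along its columns from $A_1$. This shows that $\Delta=(1+m\max_{i,j}|(A_1)_{ij}|)^r$ is a bound. Take either $C=c_2$ and $\omega=1$, or let $\omega$ list the distinct entries of $c_2$ and $C$ be a $0/1$ matrix. ■

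**Remark 13** *In Corollary 12, only the leader variables that share a constraint with a follower variable need to be counted. The others can be handed to the follower with zero cost. The follower's problem then splits into two independent parts, so the feasible set, $\kappa$ and $c$ are unchanged.*

Global optimization remains hard in this class. This is essentially the result of Disser and Skutella [8] on parametric flows. We give a short proof in the present format, using their version of Zadeh's network [20].

**Property 14** *Computing the optimal value of LBP is NP-hard when $n_1=1$, $A$ is totally unimodular and $c\in\{0,\pm1\}^n$.*

*Proof:* Take a graph with vertices $1,\dots,k$ and edge set $E$. Let $\pi_i$ be the $i$th prime, $R=2\pi_1\cdots\pi_k$ and $J=\lceil\log_2R\rceil$. For an integer $M\ge2$, build a network on nodes $\sigma_j,\sigma'_j$, $0\le j\le J$, in levels.

- Level $0$ has two arcs from $\sigma_0$ to $\sigma_0'$: a *marked* arc of capacity $1$ and cost $0$, and an uncapacitated arc of cost $1$.
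- Level $j\ge1$ has arcs $\sigma_j\sigma_{j-1}$ and $\sigma'_{j-1}\sigma'_j$ of capacity $2^{j-1}M$ and cost $0$. It also has uncapacitated arcs $\sigma_j\sigma'_{j-1}$ and $\sigma_{j-1}\sigma'_j$ of cost $3^j$.

Suppose levels $0,\dots,j$ carry $\xi\in[0,2^jM]$ units from $\sigma_j$ to $\sigma_j'$. If $j\ge1$, each costly arc of level $j$ carries at least $(\xi-2^{j-1}M)^+$. When both bounds are attained, the lower levels carry $\min\{\xi,2^jM-\xi\}$. If $j=0$, the costly arc carries at least $(\xi-1)^+$.

Consider the flow of value $x\in[0,R]$ that attains all these bounds. Its marked arc carries $\min\{1,\operatorname{dist}(x,2M\mathbb Z)\}$. It is the unique cheapest flow. Indeed, any other flow of value $x$ differs from it by a conformal sum of cycles. Each cycle uses a costly arc, since the free arcs form a path. At the highest level $j$ where it does so, it can only increase the flow on costly arcs. Its cost is therefore $1$ if $j=0$, and at least $3^j-2(3+\dots+3^{j-1})-1>0$ otherwise.

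Join in series the networks with $M=\pi_i$, $1\le i\le k$, and $M=\pi_i\pi_j$, $ij\in E$. The leader chooses the flow $x\in[0,R]$ on a return arc, and the follower routes it at minimum cost. The constraint matrix is totally unimodular. Give the leader the coefficient $-1$ on the marked arcs of the vertex networks and $+1$ on those of the edge networks.

Then $\varphi$ is affine between consecutive integers. At an integer $x$,

$$\varphi(x)=|E|-k+|V_x|-e(V_x),$$

where $V_x=\{i:2\pi_i\text{ divides }x\}$ and $e(V_x)$ counts the edges inside $V_x$. Every vertex set occurs as some $V_x$, and the maximum of $|V|-e(V)$ is the independence number of the graph. ■

### 4.2 Sharpness of the exponent

SETH [14] implies that there is no $\epsilon>0$ for which satisfiability of CNF formulas in $k$ variables can be decided in $2^{(1-\epsilon)k}$ times polynomial time.

The reduction below borrows two ideas. A follower with geometrically weighted costs extracts digits from a leader variable, as in [18]. Homogeneity turns a global question into a local one, in the spirit of [1, 16]. The additional task is to control $\chi$ at every point.

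**Theorem 15** *Fix $r\ge2$ and $0<\epsilon<1$, and consider instances of LBP with $n_1=r$ and finite optimal value, given with a valid pair. Under SETH, no algorithm finds a local solution of every such instance in time $\chi^{r-1-\epsilon}\ell^{O(1)}$. The same holds for deciding whether a given feasible vertex is a local solution.*

*Proof:* Take a CNF formula with nonempty clauses. After adding fewer than $r$ variables, index its variables by the pairs $(i,j)$ with $1\le i\le r-1$ and $1\le j\le b$. Put $P=2^{b+1}$. For $\xi\in[0,P]^{r-1}$, define

$$\beta_{i1}=\xi_i-2^b,\qquad\beta_{i,j+1}=|\beta_{ij}|-2^{b-j}\quad(1\le j<b).$$

Give variable $(i,j)$ the value $\beta_{ij}$ and its negation the value $-\beta_{ij}$. Let $H(\xi)$ be the minimum, over all clauses, of the largest value of a literal in the clause. Thus $H$ is built from the $\xi_i$ by negation, maximum, minimum and addition of even integers. It has three properties.

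(a) *If $H$ is positive somewhere, the formula is satisfiable. If the formula is satisfiable, $H\ge1$ somewhere.*

For the first claim, read an assignment from the signs of the $\beta_{ij}$. For the second, choose signs according to a satisfying assignment. Set $\beta_{ib}=\pm1$ and, going backwards, $\beta_{ij}=\pm(2^{b-j}+\beta_{i,j+1})$. By induction, $1\le|\beta_{ij}|\le2^{b-j+1}-1$. So $\xi_i=2^b+\beta_{i1}$ lies in $[0,P]$ and produces these values.

(b) *At a local maximizer of $H$ on the cube, $H$ is an integer.*

For $|\alpha|\le1/\pi$, the map $\psi(\zeta)=\zeta+\alpha\sin(\pi\zeta)$ is odd and nondecreasing. It commutes with adding even integers and maps $[0,P]$ into itself. Applying it coordinatewise, we get $H(\psi(\xi))=\psi(H(\xi))$. If $H(\xi)$ is not an integer, an arbitrarily small $\alpha$ of the right sign increases this value.

(c) *At any other point, some feasible direction $e\in\{0,\pm1\}^{r-1}$ has directional derivative $H'(\xi;e)=1$.*

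Since $H$ is piecewise affine, some feasible direction $e'$ has $H'(\xi;e')>0$. The function $H'(\xi;\cdot)$ is built from the coordinates by negation, maximum and minimum alone. It therefore commutes with the sign function. Take $e=\operatorname{sign}(e')$, which is also feasible in the cube.

We next construct the bilevel program. Impose $0\le x_i\le x_r\le1$ for $i<r$, as rows with zero coefficients in $A_2$. Obtain $\hat H(x)$ from the expression for $H$ by replacing $\xi_i$ with $Px_i$ and multiplying each additive constant by $x_r$. Then $\hat H(0)=0$, and for $x_r>0$,

$$\hat H(x)=x_rH(\xi),\qquad\text{where }\xi_i=Px_i/x_r.$$

Rewrite each nonlinear operation using

$$\max\{\alpha,\beta\}=\alpha+(\beta-\alpha)^+,\qquad\min\{\alpha,\beta\}=\alpha-(\alpha-\beta)^+,\qquad|\alpha|=\alpha+(-2\alpha)^+.$$

Introduce one follower variable for each positive part, in the order of evaluation. Each intermediate value becomes an integer linear form in $(x,y)$ with $y$-coefficients in $\{0,\pm1\}$. The evaluation reads $y_k=f_k^+$ for $k=1,\dots,n_2$. Here $f_k$ is a linear form in $x,y_1,\dots,y_{k-1}$ whose $y$-coefficients have absolute sum at most $2n_2$.

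Let the follower minimize $\sum_k(4n_2)^{n_2-k}y_k$ subject to $y_k\ge f_k$ and $y\ge0$. An optimum exists. If $y_k>f_k^+$, lower $y_k$ by a small $\alpha>0$ and raise each later $y_j$ by $(2n_2)^{j-k}\alpha$. This preserves the constraints and changes the cost by

$$(4n_2)^{n_2-k}\alpha\Big(-1+\sum_{i=1}^{n_2-k}2^{-i}\Big)<0.$$

So the follower's unique solution is the correct evaluation. As the leader's objective, take the linear form representing $2\hat H-x_r$. The instance has polynomial size, and $\varphi(x)=2\hat H(x)-x_r$.

We claim that $L=3P$, $\mu=1/r$ is a valid pair. Each homogenized $\beta_{ij}$ is $P$-Lipschitz, because $2^b+\dots+2<P$. Hence so is $\hat H$, and $[\mathcal L]$ follows. For $[\mathcal G]$, we distinguish three cases.

- Let $x_r>0$, with $\xi$ not a local maximizer of $H$. By (c), $\varphi$ has derivative $2P$ along $(e,0)$. So $\rho(x)\ge1/r$.
- Let $x_r>0$, with $\xi$ a local maximizer of $H$. By (b), $\gamma=2H(\xi)-1$ is an odd integer. It is the derivative of $\varphi$ along $x/x_r$, a vector of norm at most $r$. If $\gamma<0$, or if $\gamma>0$ and $x_r<1$, moving along this ray in the appropriate sense gives $\rho(x)\ge1/r$. If $\gamma>0$ and $x_r=1$, then $x$ is a local maximizer of $\varphi$ with positive value.
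- Let $x=0$. If the formula is satisfiable, take $\xi$ with $H(\xi)\ge1$. The direction $(\xi/P,1)$ gives $\rho(0)\ge1/r$. Otherwise $\varphi\le0$ by (a), and $\rho(0)=0$.

This proves validity, with $\chi=6r2^b$. The same cases show that every local solution has positive value if the formula is satisfiable. If it is unsatisfiable, the only local solution is the vertex with $x=0$ and $y=0$.

Either algorithm in the statement would therefore decide satisfiability in $2^{b(r-1-\epsilon)}$ times polynomial time. Since the formula has $(r-1)b$ variables, this contradicts SETH. ■

## 5 Concluding remarks

For a fixed number of leader variables, local solutions of LBP can be recognized and computed in $\chi^{n_1-1}$ times polynomial time, whatever the degeneracy of the vertices. Under SETH, this power of $\chi$ is the right one for both tasks. The lower bound concerns general instances with a given valid pair. It does not show that the dependence on $\Delta$ and $C$ in Corollary 12 is optimal.

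The point returned by Algorithm 1 need not be a vertex. The proof uses the convexity of $X$, so it does not cover upper-level constraints involving $y$. The constants were chosen to simplify the analysis, and we have made no computational tests. We also leave open whether the restriction on $c_2$ can be removed when $A$ is totally unimodular and $n_1=2$.
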